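# Hilbert-Type Irreducibility Theorems for tanh Equilibrium Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. introduced optimization induced equilibrium networks (OptEq) and showed that their deep version contains every feedforward network. We study the converse: can extra depth and width remove the fixed point problem, or make it smaller? We prove three results for the tanh activation.

1. Suppose the feedback matrix is a contraction with a strongly connected graph, and the input matrix has rank $r$ and rationally independent rows. Then no nonzero readout is a finite composition of semialgebraic maps and arbitrary $C^\infty$ functions of fewer than $r$ variables. Nor is it a uniform limit of such compositions within a fixed o-minimal architecture. This is an analogue, for equilibrium equations, of the smooth form of Hilbert's thirteenth problem.
2. Almost every one-layer OptEq with state dimension $m$ and at least $2m$ neurons has positive distance from each fixed architecture with piecewise Pfaffian activations whose equilibrium layers are regular, not nested, and of dimension below $m$.
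3. Under the hypotheses of the first result, we determine which equilibrium networks equal a one-layer tanh OptEq of some width.

The separations hold for all real weights and every finite depth and width. They give no approximation rate.

## 1 Introduction

An equilibrium model defines its features by a fixed point equation [2, 3]. Xie et al. [1] asked when such an equation comes from an optimization problem. Their answer, OptEq, uses the layer $z\mapsto W^\top\sigma(Wz+Ux+b)$, which is a proximal operator. Since large fixed point problems are expensive, they proposed composing many such layers on a small state, and they proved that the resulting deep OptEq contains all feedforward networks.This leaves two basic questions. Does solving an equation achieve something that no finite network can? Can depth replace the dimension of that equation?

Earlier comparisons restrict the explicit network or concern the regularity of the output. Amos and Kolter [4] separate optimization layers from ReLU networks with one hidden layer. Wu et al. [5] separate equilibrium models from ReLU networks of limited depth. Liu et al. [6] show that regular implicit operators express exactly the locally Lipschitz maps. For a ReLU OptEq, no separation can hold at all sizes: its output is piecewise linear, so two hidden layers compute it [7]. For smooth activations, the functions computed by a fixed architecture need not form a closed set [8]. Excluding exact representation therefore does not exclude arbitrarily good approximation with diverging weights.

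The first question also has a classical form. Hilbert [9] asked whether the root of the seventh-degree equation is a composition of functions of two variables. With continuous functions it is [10]. For smooth functions, indecomposable examples come from counting arguments or from functions that satisfy no algebraic differential equation [11, 12]. Neither approach decides the case of a given tanh equilibrium, which does satisfy such equations. Results in the tradition of Liouville [13, 14] treat specific functions, but only against prescribed building blocks.

Our contributions, all for tanh targets, are as follows.

- **Explicit networks.** Under a checkable condition on the weights, we determine how many variables the smooth gates of an explicit network must have to compute the equilibrium. The same bound holds for limits within a fixed tame architecture (Theorem 1). The method also settles the smooth form of Hilbert's question when the exponent 7 is replaced by a positive irrational number (Corollary 1).
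- **State dimension.** For a generic OptEq with $n$ neurons and state dimension $m$, the least equilibrium dimension of a standard architecture approximating it lies between $\min\{m,\lfloor n/2\rfloor\}$ and $\min\{m,\lceil n/2\rceil\}$ (Theorem 2).
- **Underlying optimization.** Under the condition of Theorem 1, we give a matrix criterion for being a one-layer OptEq. It separates generic deep OptEqs without skip connections from one-layer OptEqs of every width (Theorem 3).

We use Ax's theorem and the invariant differential forms behind it [15, 16]. Comparing independent copies of a solution is an idea from the model theory of differential fields; see, e.g., [17]. Treating a limit as a residue map follows [18].

## 2 Equilibrium Networks and Their Competitors

### 2.1 Preliminaries and Notations

A tanh equilibrium network with $n\ge2$ neurons and input $x\in\mathbb R^d$ is the system
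$$
v=Ah+Ux+b,\qquad h=\tanh(v),\qquad F(x)=q^\top h. \tag{1}
$$

**Assumption 1.** We have $\|A\|_2<1$ and $q\ne0$. The directed graph of the nonzero entries of $A$ is strongly connected. The rows of $U$ are linearly independent over $\mathbb Q$.

The norm bound gives a unique solution, which is real analytic in $x$. The condition on $U$ holds for $U=I$ and for almost every $U$, even when $d=1$.

A one-layer OptEq with state dimension $m$ is
$$
z=W^\top\tanh(Wz+Ux+b),\qquad F(x)=c^\top z,\qquad W\in\mathbb R^{n\times m},\quad\|W\|_2<1. \tag{2}
$$
Its state minimizes the strongly convex function $\frac12\|z\|^2-\sum_i\log\cosh(Wz+Ux+b)_i$. It is the case $A=WW^\top$, $q=Wc$ of (1).

An *architecture* is a finite list of scalar nodes that starts with the coordinates of $x$ and ends with the output. The nodes may depend on parameters $\theta\in\mathbb R^P$. The architecture *approximates* $F$ on an open box if, for every $\varepsilon>0$, some $\theta$ gives an output within $\varepsilon$ of $F$ throughout the box. There is no bound on $\theta$.

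### 2.2 Explicit Networks

In an *explicit network of arity $p$*, each new node is one of the following:

- a semialgebraic function of any number of earlier nodes;
- a *gate* applied to at most $p$ earlier nodes.

Semialgebraic nodes include linear layers, products, quotients, ReLU and sorting. Thus arity one already covers transformers and networks with learned univariate activations.

The network is *smooth* if each gate is $C^\infty$ on an open set containing its arguments. An explicit architecture is *tame* if its gates, as functions of their arguments and $\theta$, are definable in one o-minimal expansion of the real field [19]. Its other nodes must be jointly semialgebraic in their arguments and $\theta$. Parameters do not count toward the arity.

### 2.3 Deep Equilibrium Architectures

A *Pfaffian chain* on an interval is a list of analytic functions satisfying
$$
f_i'(t)=p_i(t,f_1(t),\dots,f_i(t))
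$$
for real polynomials $p_i$. A *standard activation* is a locally Lipschitz function whose open domain splits into finitely many points and open intervals, such that on each interval it belongs to a Pfaffian chain.

Examples are ReLU, tanh, softplus, SiLU, GELU, $\exp$, $\log$, $1/t$, and $\sqrt t$ on $t>0$. All standard activations are definable in one o-minimal structure [20].

In a *standard architecture of dimension $\kappa$*, an ordinary node is a polynomial in $\theta$ and earlier nodes, or a standard activation of an earlier node. The architecture may also have any number of *equilibrium layers*. Such a layer introduces a state $\zeta$ of dimension at most $\kappa$, computes $\mathcal T(\zeta)$ by finitely many ordinary nodes, and imposes $\zeta=\mathcal T(\zeta)$. Layers may use all earlier nodes, but are not nested.

At each input the architecture may select any solution that is *regular*, meaning that
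$$
\liminf_{\zeta'\to\zeta}\frac{\|\zeta'-\mathcal T(\zeta')\|}{\|\zeta'-\zeta\|}>0. \tag{3}
$$
Regularity holds if $\mathcal T$ is a contraction, if $I-\mathcal T$ is strongly monotone, or if $I-\mathcal T$ has an invertible Jacobian at $\zeta$. In particular, the class includes contractive deep OptEqs of every depth with standard activations and feature extractors.

## 3 Removing the Fixed Point Problem

**Theorem 1 (No Explicit Form).** *Let Assumption 1 hold, let $r=\operatorname{rank}U$, and let $\mathcal X\subset\mathbb R^d$ be any nonempty open box.*

*(i) No smooth explicit network of arity less than $r$ computes $F$ on $\mathcal X$.*

*(ii) No tame explicit architecture of arity less than $r$ approximates $F$ on $\mathcal X$.*

The bound is sharp, because $F$ is an analytic function of $r$ linear forms. All proofs are in the appendix.

For example, take $d\ge2$ and $0<w<d^{-1/2}$, and consider the scalar OptEq
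$$
z=w\sum_{i=1}^d\tanh(wz+x_i).
$$
Its solution minimizes a convex function of one variable. Yet it is not a finite composition of smooth functions of $d-1$ variables, even with all semialgebraic operations allowed.

Some hypotheses on the gates are necessary. Part (i) fails for continuous gates [10], and part (ii) fails for suitably constructed analytic activations [21].

The method also applies to Hilbert's equation once its leading exponent is irrational.

**Corollary 1.** *Let $\alpha>0$ be irrational. For $x\in(0,\infty)^3$, let $t(x)$ be the positive root of*
$$
t^\alpha+x_3t^3+x_2t^2+x_1t=1.
$$
*No smooth explicit network of arity two computes $t$ on a nonempty open set.*

The argument says nothing about rational exponents, so it does not decide Hilbert's original equation.

## 4 Trading State Dimension for Depth

We now allow the competitor to solve equations of its own.

**Theorem 2 (Least Equilibrium Dimension).** *Consider (2) with $n\ge2$. Suppose that the entries of $W$ are algebraically independent over $\mathbb Q$, the rows of $U$ are linearly independent over $\mathbb Q$, and $Wc\ne0$.*

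*(i) If a standard architecture of dimension $\kappa$ approximates $F$ on some nonempty open box, then*
$$
\kappa\ge\min\{m,\lfloor n/2\rfloor\}.
$$

*(ii) A standard architecture with only tanh activations and one equilibrium layer of dimension $\min\{m,\lceil n/2\rceil\}$ computes $F$ on $\mathbb R^d$.*

The hypotheses hold for almost all weights with $\|W\|_2<1$. For $n\ge2m$, the least dimension is exactly $m$. Hence equilibrium dimension defines a strict hierarchy, even if each architecture is enlarged to include its uniform limits. Neither deepening the fixed point map nor stacking smaller equilibrium layers collapses it.

The separations are also visible on finite samples.

**Corollary 2 (Interpolation).** *Consider an architecture with $P$ parameters that is excluded by Theorem 1(ii) or Theorem 2(i). For almost every choice of $P+1$ inputs, no parameter value reproduces $F$ exactly at all of them.*

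Such a competitor needs at least one parameter per generic sample, although the target has a fixed number of parameters.

## 5 Recovering an OptEq from an Equilibrium Model

Finally, we answer the opening question of [1] for networks satisfying Assumption 1 and objectives of the form underlying (2).

**Theorem 3 (Characterization of One-Layer OptEq).** *Let Assumption 1 hold. Then $F$ is the output of a one-layer tanh OptEq (2), of any width and state dimension, if and only if there is a diagonal matrix $\Lambda$ with positive integer diagonal entries such that*
$$
\Lambda A\ \text{is symmetric positive semidefinite}\qquad\text{and}\qquad q\in\operatorname{range}(\Lambda A).
$$

A deep tanh OptEq with at least two layers and no skip connections has the form (1). Its matrix $A$ is block cyclic, with blocks $W_lW_{l-1}^\top$. If all $\|W_l\|_2<1$, Assumption 1 holds for almost all weights. The matrix $\Lambda A$ is then nonzero with zero diagonal, so it cannot be positive semidefinite. No one-layer tanh OptEq computes the same function.

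## 6 Conclusions

For a generic one-layer tanh OptEq with $n\ge2m$, the dimension $m$ is an invariant of its input-output map among standard architectures. Under Assumption 1 with input rank at least two, even freely chosen smooth activations give no finite explicit formula.

These results concern fixed architectures. For a fixed target on a bounded box, unrolling Picard steps and then Newton steps reaches error $\varepsilon$ with $O(\log\log(1/\varepsilon))$ nodes. We do not prove a matching lower rate. The case of arbitrary smooth gates *inside* equilibrium layers also remains open.

# Appendix

## A Auxiliary Lemmas

All fields, including residue fields, have characteristic zero. We write $\ell^a$ for the algebraic closure of $\ell$ and $\Omega_{E/\ell}$ for the Kähler differentials. Recall that elements of $E$ are algebraically independent over $\ell$ exactly when their differentials are linearly independent. We use two published results.

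**Ax's theorem [15].** *Let $E$ carry a set of derivations with common constant field $C$. Suppose $u_1,\dots,u_N\in E$ and $Y_1,\dots,Y_N\in E^\times$ satisfy $\delta Y_i=Y_i\,\delta u_i$ for every derivation $\delta$ in the set. If the $u_i$ are $\mathbb Q$-linearly independent modulo $C$, then*
$$
\operatorname{trdeg}_C C(u,Y)\ge N+\operatorname{rank}(\delta u_i).
$$

**Rosenlicht's lemma [16].** *Let $\gamma_1,\dots,\gamma_N\in\ell$ be $\mathbb Q$-linearly independent. If $\sum_i\gamma_i\,dY_i/Y_i+du=0$ in $\Omega_{E/\ell}$, then $u$ and all $Y_i$ are algebraic over $\ell$.*

For the lower bounds in Theorems 1 and 2, restrict the input to an affine subspace that meets the box and is complementary to $\ker U$. This preserves the hypotheses. We therefore assume that $U$ is injective, so $d=r$.

### A.1 Networks as Elements of a Valued Field

We work in one of two settings. Each provides a field $K$ with derivations $\partial_1,\dots,\partial_d$, a subfield $K_0$, and a valuation ring $\mathcal O\subset K$ with residue map $f\mapsto\bar f$ onto a field $k$.

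*Smooth setting.* Fix a point $x^0$ and replace smooth functions by their Taylor series there. Put
$$
K=\mathcal O=k=\operatorname{Frac}\mathbb R[[x-x^0]],\qquad K_0=\mathbb R(x).
$$

*Tame setting.* Suppose a tame or standard architecture approximates $F$ on $\mathcal X$. By [20] we may assume that $\exp$ is definable, and hence so are $v$ and $F$. Definable choice gives parameters $\theta(s)$ and node values definable in $(x,s)$, with output error at most $1/s$.

Choose an ultrafilter $\mathfrak p$ of definable subsets of $\mathcal X$ whose members all have nonempty interior. It exists because finitely many nowhere dense sets cannot cover $\mathcal X$. Define an ultrafilter $\mathfrak q$ on the definable subsets of $\mathcal X\times(0,\infty)$ by
$$
D\in\mathfrak q\iff\{x:(x,s)\in D\text{ for all large }s\}\in\mathfrak p.
$$
Its members also have nonempty interior.

Let $k$ and $K$ be the fields of germs of definable functions along $\mathfrak p$ and $\mathfrak q$. Definable functions are $C^1$ off a nowhere dense definable set, so $\partial_i=\partial/\partial x_i$ acts on both fields. Let $\mathcal O$ consist of the germs for which
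$$
\bar f(x)=\lim_{s\to\infty}f(x,s)
$$
is finite on a member of $\mathfrak p$. Let $K_0$ be generated by $x$ and all germs depending only on $s$. The output node has residue $F$.

**Lemma 1.** *In both settings, $\mathcal O$ is a valuation ring stable under the $\partial_i$, and the residue map commutes with them. The constant field of $k$ is $\mathbb R$. The field $K_0$ is stable under the $\partial_i$ and has residue field $\mathbb R(x)$.*

*Proof.* Only the tame setting needs an argument. By monotonicity, the limits exist in $[-\infty,\infty]$. Hence $f$ or $1/f$ lies in $\mathcal O$.

For compatibility with $\partial_i$, subtract $\bar f$ and assume $\bar f=0$. Suppose the limit of $\partial_if$ is nonzero, say positive or $+\infty$, on a member of $\mathfrak p$. On a possibly smaller member there are definable functions $\delta(x)>0$ and $s_0(x)$ such that, for $s>s_0(x)$, the function $f$ is $C^1$ near $(x,s)$ and $\partial_if>\delta(x)$. Choose a closed ball on which $\delta$ and $s_0$ are continuous and $f\to0$ pointwise. The mean value theorem gives a contradiction.

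A locally constant definable function takes finitely many values, so the constants of $k$ are real numbers. Finally, divide the numerator and denominator of an element of $K_0$ by their respective largest coefficients. This shows that its residue, when finite, lies in $\mathbb R(x)$. ∎

In either setting, analytic functions built from $x$ and $v$ by algebraic operations and exponentials vanish in $k$ only if they vanish identically.

### A.2 Differential Forms of the Equilibrium

Throughout this subsection Assumption 1 holds. Put
$$
Y_i=e^{2v_i},\qquad h_i=1-\frac2{1+Y_i},\qquad \Delta=\operatorname{diag}(1-h_i^2).
$$

**Lemma 2.** *The elements $Y_1,\dots,Y_n$ are algebraically independent over $\mathbb R(x)$.*

*Proof.* The function $v-Ux$ is bounded on $\mathbb R^d$. If $\mu^\top v$ is constant for a rational vector $\mu$, then $\mu^\top U=0$, so $\mu=0$. The Jacobian $(I-A\Delta)^{-1}U$ of $v$ has rank $d$. Ax's theorem gives $\operatorname{trdeg}_{\mathbb R}\mathbb R(v,Y)\ge n+d$. By (1), this field is contained in $\mathbb R(x,Y)$. ∎

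On $\Omega=\Omega_{k/\mathbb R(x)}$ we have the Lie derivatives
$$
\nabla_i(f\,dg)=\partial_if\,dg+f\,d(\partial_ig).
$$
Call a subspace *stable* if every $\nabla_i$ preserves it.

For a field $\mathbb R(x)\subset\ell\subset k$, let $V(\ell)$ be the $k$-span of $d\ell$. This is the kernel of $\Omega\to\Omega_{k/\ell}$. The *defect* of $\ell$ is the least codimension in $V(\ell)$ of a stable subspace. A field closed under all $\partial_i$ has defect zero.

Put $\eta_i=dY_i/(2Y_i)$ and $\omega_i=\eta_i-dv_i$. By Lemma 2, the $\eta_i$ span a space $\mathcal M$ of dimension $n$. Equation (1) gives
$$
dv=A\Delta\eta,\qquad\omega=(I-A\Delta)\eta,\qquad
\nabla_j\omega_i=d\Big(\frac{\partial_jY_i}{2Y_i}-\partial_jv_i\Big)=0. \tag{4}
$$
In particular, the $\omega_i$ also form a basis of $\mathcal M$. Writing $Y^\mu=\prod_iY_i^{\mu_i}$, define
$$
\begin{aligned}
e(\ell)&=\dim(\mathcal M\cap V(\ell))=n-\operatorname{trdeg}_\ell\ell(Y),\\
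S(\ell)&=\{\gamma\in\mathbb R^n:\gamma^\top\omega\in V(\ell)\},\\
T(\ell)&=\operatorname{span}_{\mathbb R}\{\mu\in\mathbb Z^n:Y^\mu\in\ell^a\}.
\end{aligned}
$$
Note that $\gamma^\top\eta\in V(\ell)$ for every $\gamma\in T(\ell)$.

**Lemma 3.** *We have $S(\ell)\subset T(\ell)$, and $\gamma^\top v\in\ell^a$ for all $\gamma\in S(\ell)$. If $\ell$ has defect at most $\kappa$, then*
$$
e(\ell)\le\dim S(\ell)+\kappa. \tag{5}
$$

*Proof.* Write $\gamma\in S(\ell)$ as $\sum_j\gamma_j\mu_j$, with integer vectors $\mu_j$ and $\mathbb Q$-independent reals $\gamma_j$. In $\Omega_{k/\ell}$,
$$
\sum_j\gamma_j\frac{dY^{\mu_j}}{Y^{\mu_j}}-2\,d(\gamma^\top v)=0.
$$
Rosenlicht's lemma proves the first two claims.

Let $\mathcal P\subset V(\ell)$ be stable of codimension at most $\kappa$. Then $\mathcal P\cap\mathcal M$ is stable and has dimension at least $e(\ell)-\kappa$. Take its reduced row echelon basis in the coordinates $\omega$. By (4), the derivative of a row lies in the same space and vanishes in all pivot positions. It is therefore zero. Thus the rows are real and belong to $S(\ell)$. ∎

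**Lemma 4 (All or Nothing).** *Suppose $\ell$ has defect zero. Then either all $Y_i$ lie in $\ell^a$, or the elements*
$$
1,\ h_1,\dots,h_n,\ h_1^2,\dots,h_n^2
$$
*are linearly independent over $\ell^a$. If $F\in\ell$, the first alternative holds.*

*Proof.* Lemma 3 gives $\dim T\le e\le\dim S\le\dim T$. Hence $S=T$, and this space has dimension $e$.

Extend a basis of $T\cap\mathbb Z^n$ to a basis of $\mathbb Z^n$. The $n-e$ additional monomials $Z_1,\dots,Z_{n-e}$ are algebraically independent over $\ell^a$, and
$$
Y_i=a_iZ^{\nu_i},\qquad a_i\in(\ell^a)^\times,\quad\nu_i\in\mathbb Z^{n-e}.
$$
Let $\mathcal I=\{i:\nu_i\ne0\}$.

For distinct $i,j\in\mathcal I$, the Laurent polynomials $1+Y_i$ and $1+Y_j$ are coprime. Indeed, the irreducible factors of $1+Y_i$ have the form $Z^\nu-a$, with $\nu$ primitive and parallel to $\nu_i$. A common factor would give nonzero integers $g,g'$ with $g\nu_i+g'\nu_j=0$. Evaluating at a common zero would then give $Y_i^gY_j^{g'}=\pm1$, contrary to Lemma 2.

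So each $h_i$ with $i\in\mathcal I$ has a polar divisor along which all other $h_j$ are regular. Consequently, for coefficients in $\ell^a$,
$$
\sum_i(\lambda_ih_i+\lambda_i'h_i^2)\in\ell^a
\quad\Longrightarrow\quad\lambda_i=\lambda_i'=0\text{ for all }i\in\mathcal I. \tag{6}
$$

If $j\notin\mathcal I$, the $j$-th unit vector lies in $T=S$, so $v_j\in\ell^a$. Row $j$ of (1), together with (6), gives $A_{ji}=0$ for all $i\in\mathcal I$. Strong connectivity forces $\mathcal I$ to be empty or to contain every index. The last claim follows from (6) and $q\ne0$. ∎

## B Proofs for Explicit Networks

### B.1 Copies of One Gate

A gate with fewer than $d$ arguments is constant along some vector field. The next lemma extracts a consequence of this fact that survives passage to a limit.

Suppose $\ell\subset\ell'$ are fields stable under a derivation $\xi$. Let $E_N$ be the fraction field of the $N$-fold tensor power of $(\ell')^a$ over $\ell^a$. This tensor power is a domain because $\ell^a$ is algebraically closed. It inherits $\xi$ by the Leibniz rule. Write $u^{(1)},\dots,u^{(N)}$ for the copies of an element $u$.

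Call the extension *$\xi$-bounded* if, for each finite tuple from $(\ell')^a$, the transcendence degree of all its copies over the $\xi$-constants of $E_N$ is bounded independently of $N$.

**Lemma 5.** *Suppose a function is computed on a box by a smooth explicit network of arity less than $d$, or is definable and approximated by a tame one. In the corresponding setting there are fields*
$$
\mathbb R(x)=\ell_0\subset\dots\subset\ell_J\subset k,
$$
*all closed under the $\partial_i$, with the function in $\ell_J$. Each extension $\ell_j\subset\ell_{j+1}$ is algebraic, or is $\xi$-bounded for some nonzero $\xi=\sum_i\xi_i\partial_i$ with $\xi_i\in\ell_j$.*

*Proof.* We build differential fields $K_0\subset K_1\subset\cdots\subset K$, one for each node, and let $\ell_j$ be their residue fields.

*Semialgebraic nodes.* Partition the domain of the node function into finitely many cells, on each of which it is smooth and satisfies a polynomial equation with nonvanishing leading coefficient. In the tame setting, the argument germ lies in one cell. In the smooth setting, shrink the box successively until the arguments of each such node stay in one cell, and only then choose $x^0$. Adjoining the node is an algebraic extension. It preserves closure under derivations, and its residue extension is algebraic.

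*Gates.* Let the arguments be $a=(a_1,\dots,a_p)\in K_j^p$, with $p<d$. In the smooth setting, adjoin the gate and all its partial derivatives, evaluated at $a$. In the tame setting, adjoin all germs $G(s,a)$ with $G$ definable.

The chain rule shows that $K_{j+1}$ is closed under the $\partial_i$. In the tame setting, apply it on a $C^1$ cell containing $(s,a)$. It also shows that any combination of the $\partial_i$ that kills $a$ kills all the new generators.

Since $p<d$, there is a nonzero such combination $\hat\xi$ with coefficients in $K_j$. Scale it so that all coefficients lie in $\mathcal O$ and one equals $1$. Let $\xi\ne0$ be its reduction.

*Boundedness.* Take $u\in\ell_{j+1}$ and a lift $\hat u\in\mathcal O\cap K_{j+1}$. Write $\hat u=\Phi(f,c)$, where $\Phi$ is a rational function over $\mathbb Q$, $f\in K_j^R$, and the entries of $c$ are killed by $\hat\xi$.

Temporarily regard $f$ as differential indeterminates and $c^{(1)},\dots,c^{(R+1)}$ as constant indeterminates. The $R+1$ elements $\Phi(f,c^{(\nu)})$ lie in a field of transcendence degree $R$ over a field of constants. Hence some finite family of distinct monomials in them has identically zero Wronskian. Specializing gives the same Wronskian identity for the copies of $\hat u$ in the tensor power $K_{j+1}^{\otimes(R+1)}$ over $K_j$, where the denominators are units.

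Put $\mathcal O_j=\mathcal O\cap K_j$. Torsion-free modules over a valuation ring are flat. Therefore the tensor power $\mathcal O_{j+1}^{\otimes(R+1)}$ over $\mathcal O_j$ embeds in $K_{j+1}^{\otimes(R+1)}$, and the identity holds in the smaller ring.

Taking residues maps this identity to any $R+1$ copies of $u$ in $E_N$. A zero Wronskian in a differential field implies linear dependence over its constants. Thus the copies of $u$ have transcendence degree at most $R$ over those constants. Finally, any finite tuple in $\ell_{j+1}^a$ is algebraic over the field generated by finitely many such elements $u$. ∎

### B.2 Proof for Theorem 1

Suppose either claim fails, and take the fields of Lemma 5. By Lemmas 2 and 4, there is a step $\ell\subset\ell'$ such that the second alternative of Lemma 4 holds for $\ell$ and the first holds for $\ell'$. This step is not algebraic, so it is $\xi$-bounded for some $\xi\ne0$.

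Both $Y_i$ and $v_i$ lie in $(\ell')^a$, and $\xi Y_i=2Y_i\,\xi v_i$. For large $N$, boundedness and Ax's theorem show that the copies of $v_i$ are rationally dependent modulo constants. Applying $\xi$ gives
$$
\sum_{\nu=1}^N\lambda_\nu(\xi v_i)^{(\nu)}=0,\qquad0\ne\lambda\in\mathbb Q^N.
$$
The copies of an element outside $\ell^a$ are linearly independent over $\ell^a$. Hence $\beta_i:=\xi v_i$ belongs to $\ell^a$ for every $i$.

Differentiating (1) along $\xi$ gives
$$
\beta_i=\sum_jA_{ij}\beta_j(1-h_j^2)+(U\,\xi x)_i.
$$
By Lemma 4, $A_{ij}\beta_j=0$ for all $i,j$. Every column of $A$ is nonzero, so $\beta=0$. Then $U\,\xi x=0$. Since $U$ is injective, $\xi=0$, a contradiction. ∎

### B.3 Proof for Corollary 1

Put $y=t^\alpha=1-\sum_{i=1}^3x_it^i$. Apply Ax's theorem to $\log t$ and $\alpha\log t$, using only $\partial_1$. It shows that $t$ and $y$ are algebraically independent over the $\partial_1$-constants $C$. Since $y\in C(x_1,t)$, the element $t$ is transcendental over $C(x_1)$, and hence over $\mathbb R(x)$.

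If the network existed, Lemma 5 would give a $\xi$-bounded step $\ell\subset\ell'$ with $\xi\neq0$ and $t\in(\ell')^a\setminus\ell^a$. Let $R$ bound the transcendence degree of the copies of $(t,y)$.

Adjoin to $E_N$ elements $u_\nu$ with $\xi u_\nu=(\xi t/t)^{(\nu)}$. The $2N$ elements $u_\nu,\alpha u_\nu$ and their exponentials $t^{(\nu)},y^{(\nu)}$ have transcendence degree at most $N+R$ over the constants. For $N>R$, Ax's theorem yields
$$
\sum_\nu(\lambda_\nu+\alpha\lambda_\nu')(\xi t/t)^{(\nu)}=0
$$
with rational $\lambda_\nu,\lambda'_\nu$ not all zero. Since $\alpha$ is irrational, this relation is nontrivial. As before, $\beta=\xi t/t$ lies in $\ell^a$.

Now $\xi y=\alpha\beta y$ reads
$$
-\sum_{i=1}^3(\xi x_i+i\beta x_i)t^i=\alpha\beta\Big(1-\sum_{i=1}^3x_it^i\Big).
$$
Comparing constant terms in $t$ gives $\beta=0$. The other terms then give $\xi x_i=0$ for all $i$, a contradiction. ∎

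## C Proofs for the Equilibrium Dimension

### C.1 Auxiliary Lemmas

We use the tame setting. For $K_0\subset L\subset K$, define $V(L)\subset\Omega_{K/K_0}$ and the defect of $L$ as in A.2.

**Lemma 6 (Limits Do Not Increase the Defect).** *If $L$ has defect at most $\kappa$, then so does its residue field $\ell$.*

*Proof.* We first show that, for $f_i,g_i\in\mathcal O$,
$$
\sum_if_i\,dg_i=0\text{ in }\Omega_{K/L}
\quad\Longrightarrow\quad
\sum_i\bar f_i\,d\bar g_i=0\text{ in }\Omega_{k/\ell}. \tag{7}
$$

We use Kaplansky's theorems [22] in residue characteristic zero. A valued field has a maximal immediate extension, unique up to isomorphism over that field. If the field is algebraically closed, this extension is the Hahn series field over its residue field and value group.

Extend the valuation to $K^a$, and embed $L^a$ in $\hat L=\ell^a((\tau^\Gamma))$. Amalgamate $K^a$ and $\hat L$ over $L^a$ inside a maximal algebraically closed valued field $\hat K$, with residue field $k'$ and value group $\Gamma'$. By Hensel's lemma and divisibility, the coefficient field and monomials of $\hat L$ extend to a coefficient field $k'$ and monomials $\tau^{\Gamma'}$ in $\hat K$.

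Consider a sum $\sum a_{ij}c_i\tau^{\gamma_j}$, where $a_{ij}\in\hat L$, the $c_i\in k'$ are linearly independent over $\ell^a$, and the $\gamma_j$ are distinct modulo $\Gamma$. Its valuation is the least valuation of its terms. Thus the valued field generated by $\hat L$, $k'$ and $\tau^{\Gamma'}$ is the same in $\hat K$ as in $k'((\tau^{\Gamma'}))$. Both are maximal immediate extensions of it, so we may identify them.

Any $\ell$-derivation of $k$ extends to $k'$ and kills $\ell^a$. Acting coefficientwise, it gives a derivation of $\hat K$ that kills $L$, preserves the valuation ring, and commutes with residues. Applying all these derivations proves (7).

Now let $\mathcal P\subset V(L)$ be stable of codimension at most $\kappa$. Define
$$
\bar{\mathcal P}=\Big\{\sum_i\bar f_i\,d\bar g_i:\ f_i,g_i\in\mathcal O,\ \sum_if_i\,dg_i\in\mathcal P\Big\}.
$$
This subspace is stable by Lemma 1 and lies in $V(\ell)$ by (7).

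For any $g_0,\dots,g_\kappa\in\mathcal O\cap L$, some nontrivial combination of the $dg_i$ lies in $\mathcal P$. Scale its coefficients into $\mathcal O$ with one equal to $1$, and take residues. The $d\bar g_i$ are then dependent modulo $\bar{\mathcal P}$. Such differentials span $V(\ell)$, so the codimension is at most $\kappa$. ∎

**Lemma 7.** *Suppose a standard architecture of dimension $\kappa$ approximates $F$. Then there is a chain*
$$
\mathbb R(x)=\ell_0\subset\dots\subset\ell_J\subset k
$$
*in which every field has defect at most $\kappa$ and every step has transcendence degree at most one. The last field contains $F$ and has defect zero.*

*Proof.* Taking residue fields does not increase the transcendence degree of an extension. By Lemma 6, it suffices to build the corresponding chain in $K$. We maintain a field $L$ and a stable subspace $\mathcal P\subset V(L)$, starting with $K_0$ and $0$.

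*Ordinary nodes.* Polynomial nodes require no extension. The argument $a$ of an activation lies, as a germ, in one of finitely many points or intervals. At a point, the node is constant. On an interval, adjoin the members $f_i(a)$ of the Pfaffian chain one at a time, and add to $\mathcal P$ the forms
$$
\vartheta_i=df_i(a)-p_i(a,f_1(a),\dots,f_i(a))\,da.
$$
This does not increase the codimension. It preserves stability, because the chain rule gives
$$
\nabla_j\vartheta_i=(\partial_ja)\sum_{i'\le i}\frac{\partial p_i}{\partial f_{i'}}\,\vartheta_{i'}.
$$

*Equilibrium layers.* Suppose a layer begins with $\mathcal P=V(L)$. Adjoin the coordinates of its state $\zeta$ one at a time, and then process its nodes as above. The codimension stays at most $\kappa$. We claim that it is zero at the end of the layer.

Assign to every node $a$ its formal Jacobian row $J_a$ with respect to $\zeta$. Give the row zero to nodes preceding the layer, and to activations whose argument is one of the exceptional points. Inductively,
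$$
da\equiv J_a\,d\zeta\pmod{\mathcal P}.
$$
Let $\mathcal J$ consist of the rows of $I-J_{\mathcal T}$ and the rows $J_a$ of all arguments at exceptional points. Those arguments are constant germs, and $\zeta=\mathcal T(\zeta)$. Hence $\mathcal J\,d\zeta\equiv0\pmod{\mathcal P}$.

Suppose $\mathcal J$ lacks full column rank over $K$. Choose a real point $(x,s)$ at which all arguments lie in their designated pieces and $\mathcal J$ has a nonzero kernel vector $u$. Perturb the state to $\zeta+\varepsilon u$. By induction, each node $a$ changes by $\varepsilon J_au+o(\varepsilon)$. At an exceptional point, this follows from $J_au=0$ and local Lipschitz continuity. The fixed point residual is therefore $o(\varepsilon)$, contradicting (3).

So the coordinates of $d\zeta$ lie in $\mathcal P$, and $\mathcal P=V(L)$. ∎

**Lemma 8.** *Assume the hypotheses of Theorem 2. Let $T\subset Q\subset\mathbb R^n$ be subspaces spanned by rational vectors, with $\dim T\le m$ and $\dim T+\dim Q\le n$. For every real subspace $S\subset T$, the forms*
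$$
\mu^\top\eta\quad(\mu\in Q),\qquad d(\gamma^\top v)\quad(\gamma\in S)
$$
*span a $k$-space of dimension $\dim Q+\dim S$.*

*Proof.* It suffices to treat $S=T$. Let the rows of $B$ be a rational basis of $T$, and the columns of $C$ a rational basis of $Q^\perp$. By (4), we must show that $BWW^\top\Delta C$ has rank $t=\dim T$.

Its minors are polynomials over $\mathbb Q$ in the entries of $W$ and the diagonal entries of $\Delta$. These entries are jointly algebraically independent, by hypothesis and Lemma 2. It is therefore enough to find one real substitution of rank $t$.

Choose orthonormal vectors $a_1,\dots,a_t\in T$ and $a_1',\dots,a_t'\in Q^\perp$. Take $\Delta=I$, and let $W$ have columns $a_i+a_i'$, followed by zero columns. Then $a_i^\top WW^\top a_j'=\delta_{ij}$, as required. ∎

### C.2 Proof for Theorem 2

(i) All entries of $WW^\top$ are nonzero, so Assumption 1 holds. Suppose $\kappa+1\le\min\{m,\lfloor n/2\rfloor\}$, and take the chain of Lemma 7.

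By Lemmas 2 and 4, $T(\ell_0)=0$ and $T(\ell_J)=\mathbb R^n$. Hence some step $\ell\subset\ell'$ satisfies
$$
\dim T(\ell)\le\kappa<\dim T(\ell').
$$

If $\dim T(\ell')=\kappa+1$, apply Lemma 8 with $T=Q=T(\ell')$ and $S=S(\ell')$. By Lemma 3, all the resulting forms lie in $\mathcal M\cap V(\ell')$. Thus
$$
e(\ell')\ge\kappa+1+\dim S(\ell'),
$$
contradicting (5).

If $\dim T(\ell')\ge\kappa+2$, choose a rational subspace $Q$ of dimension $\kappa+2$ between $T(\ell)$ and $T(\ell')$. Apply Lemma 8 with $T=T(\ell)$ and $S=S(\ell)$. Together with (5), it gives
$$
e(\ell')\ge\kappa+2+\dim S(\ell)\ge e(\ell)+2.
$$
This is impossible, since the step has transcendence degree at most one.

(ii) Put $j=\lceil n/2\rceil$. If $m\le j$, use (2) itself. Otherwise take $\zeta=(v_1,\dots,v_j)$ as the state, and compute $h_1,\dots,h_j$ by applying tanh.

The first $n-j$ rows of $v=Ah+Ux+b$ form a linear system for $h_{j+1},\dots,h_n$. Its matrix is a square block of $WW^\top$ of order $n-j\le m$. It is invertible by algebraic independence, so affine nodes solve this system.

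There remain $j$ equations. They are rows $n-j+1,\dots,j$, together with
$$
h_i=\tanh\big((Ah+Ux+b)_i\big),\qquad i>j.
$$
Write them as $G(\zeta,x)=0$ and set $\mathcal T=\zeta-G$. The full system has a unique solution, and its Jacobian is invertible because $I-\Delta A$ is. Eliminating an invertible linear block preserves both properties, so the equilibrium is regular. Finally, output $q^\top h$. ∎

### C.3 Proof for Corollary 2

For fixed $\theta$, the set of inputs at which the architecture can output $F(x)$ is definable. By the relevant theorem it has empty interior, so its dimension is at most $d-1$. The $(P+1)$-tuples fitted by some $\theta$ therefore form a definable set of dimension at most
$$
P+(P+1)(d-1)<(P+1)d.
$$
Such a set has measure zero. ∎

## D Proof for Theorem 3

*Independence of neurons.* Place (1) and any one-layer tanh OptEq side by side. Together they form a system of type (1) with a block diagonal contraction. Restrict to a complement of the kernel of the stacked input matrix, so that this matrix is injective.

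Choose rational combinations $u_1,\dots,u_\rho$ of the pre-activations that are $\mathbb Q$-independent modulo constants, such that every pre-activation is an integer combination of them plus a constant. The Jacobian of $u$ has rank $d$, and $\mathbb R(u,e^{2u})\subset\mathbb R(x,e^{2u})$. By Ax's theorem, the $e^{2u_i}$ are algebraically independent over $\mathbb R(x)$.

A linear relation among $1$, the coordinates of $x$, and the neuron outputs therefore remains valid when $u$ is treated as a free variable. Sussmann's lemma [23] states that $1,\tanh\phi_1,\dots,\tanh\phi_N$ are linearly independent when the $\phi_i$ are nonconstant affine functions, no two equal up to sign. We may thus compare coefficients after grouping nonconstant neurons whose pre-activations agree up to sign.

*Necessity.* Suppose the OptEq has weight rows $w_a$, readout $c$, and output $F$. The $v_i$ are nonconstant and distinct up to sign, by the proof of Lemma 2. Negating a neuron's weights and bias leaves (2) unchanged. We may therefore assume that every OptEq pre-activation equal to $\pm v_i$ equals $v_i$.

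Let $I_i$ be the set of these neurons, and put $s_i=\sum_{a\in I_i}w_a$. Comparing coefficients in the output and in the pre-activations gives
$$
q_i=c^\top s_i,\qquad A_{ij}=w_a^\top s_j\quad(a\in I_i).
$$
Some $I_i$ is nonempty because $q\ne0$. If $I_i$ is nonempty and $A_{ij}\ne0$, then $I_j$ is nonempty. By strong connectivity, all these sets are nonempty.

Let $\Lambda=\operatorname{diag}(|I_i|)$, and let $B$ have rows $s_i^\top$. Summing over $a\in I_i$ gives $\Lambda A=BB^\top$. Moreover, $q=Bc\in\operatorname{range}(BB^\top)$.

*Sufficiency.* Write $\Lambda A=BB^\top$ and $q=Bc$, and let $s_i^\top$ be the rows of $B$. Use $\Lambda_{ii}$ copies of a neuron with weight $s_i/\Lambda_{ii}$, input row $U_i$, and bias $b_i$.

The matrix $W^\top W=B^\top\Lambda^{-1}B$ has the same nonzero eigenvalues as $A$, so $\|W\|_2<1$. Direct substitution shows that $z=B^\top h$ solves (2). Its output is $c^\top z=q^\top h=F$. ∎
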